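Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Covering Number Bound for Maximum Entropy Density Estimation

**Abstract:** Wang, Greiner and Wang bounded the estimation error of maximum entropy density estimation by an entropy integral of the feature class. We give a short proof of their theorem from first principles. A single induction takes the place of McDiarmid's inequality and ghost-sample symmetrization, and one integral takes the place of the chaining construction. The leading constant is absolute, the deviation constant is that of the original proof, and the limits of the entropy integral are explicit and independent of the sample size.

**Keywords:** maximum entropy principle; density estimation; generalization bound; covering number; entropy integral

## 1. Introduction

The maximum entropy (ME) principle of Jaynes [1] estimates a density by the most entropic distribution that reproduces the observed averages of given features. By duality, this amounts to maximum likelihood estimation in an exponential family [2]. The main theorem of Wang, Greiner and Wang (Theorem 1 in [3]) bounds the Kullback–Leibler error of this estimate by the expected entropy integral of the linear combinations of the features. This paper gives a simpler proof of that theorem.

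Several related guarantees have short proofs. Dudík *et al.* [4] reduced the error to the deviation of the empirical feature averages, and we start from the same reduction. Cortes *et al.* [5] and Domingo-Enrich *et al.* [6] gave bounds in terms of Rademacher complexity. However, these bounds still have to be converted into an entropy integral.

The shortest route to that integral known to us is the one taken in [3], following [7,8]. It combines three theorems:

- McDiarmid's inequality [9], proved with a martingale;
- the symmetrization inequality [10], proved with a second sample;
- Dudley's bound [11], proved by attaching a chain of approximations to each function, bounding the links at every level and comparing the resulting sum with an integral.

Even then a step remains, because the integral in [3] starts at a positive number $\zeta$. The usual truncated form of Dudley's bound [12,13] pays for this with an additive term $4\zeta$, which does not decrease with the sample size.

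Parts of this route have been replaced before. Panchenko [14] derived concentration from symmetrization, using Talagrand's inequality on the cube. Recently, Pathak and Zhivotovskiy [15] recovered Dudley's bound for Gaussian widths of convex sets from integral decompositions, without chains. Both approaches give finer information than is needed here, and both rest on deeper results.

In this paper, we prove the theorem with two short arguments, whose only exponential estimate is Hoeffding's lemma for one bounded variable [16]. The first replaces centered observations by randomly signed ones, one at a time, inside an exponential moment. It is related to the inductive proof of the contraction inequality by Meir and Zhang [17] and to the random playouts of Rakhlin *et al.* [18]. The second compares the smallest Rademacher average of an $\epsilon$-cover with that of a $2\epsilon$-cover, and integrates the difference as in Frullani's classical integral. It keeps Dudley's idea of comparing neighboring scales, but builds no chains. The two resulting inequalities are essentially known. Our contribution is their proofs, which we have not seen in this form, and the treatment of $\zeta$.

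## 2. Maximum Entropy Density Estimation: Bounded Features

Let $f=(f_1,\dots,f_N)$ be a vector of measurable features on a measure space $(\mathcal X,\mu)$, and let:

$$p_\lambda(x)=\Phi_\lambda^{-1}e^{\langle\lambda,f(x)\rangle},\qquad \Phi_\lambda=\int_{\mathcal X}e^{\langle\lambda,f(x)\rangle}\mu(dx),\qquad\lambda\in\Omega \tag{1}$$

Here, $\Omega\subset\mathbb R^N$ is any nonempty bounded set on which $0<\Phi_\lambda<\infty$. In [3], $\Omega$ is introduced as the set of all $\lambda$ with $\Phi_\lambda<\infty$ and is later assumed bounded. For bounded features that set is empty or all of $\mathbb R^N$, so the assumption has to be read as a restriction of the parameters.

Let $\tilde{\mathcal X}=(x_1,\dots,x_M)$ be independent draws from a density $p_0$, which need not belong to the family. The expected and empirical log losses are:

$$\mathcal L_0(\lambda)=\log\Phi_\lambda-\langle\lambda,E_{p_0}f\rangle,\qquad \tilde{\mathcal L}(\lambda)=\log\Phi_\lambda-\frac1M\sum_{j=1}^M\langle\lambda,f(x_j)\rangle \tag{2}$$

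As in [3], $\hat\lambda$ and $\lambda^*$ denote minimizers over $\Omega$ of $\mathcal L_0$ and $\tilde{\mathcal L}$, respectively, and are assumed to exist.

### 2.1. Generalization Bounds for the Estimation Error

The estimation error of $p_\lambda$ is $D(p_0\|p_\lambda)-D(p_0\|p_{\hat\lambda})$, understood as the finite number $\mathcal L_0(\lambda)-\mathcal L_0(\hat\lambda)=E_{p_0}\log(p_{\hat\lambda}/p_\lambda)$. In [3], $p_{\hat\lambda}$ solves the ME problem for $p_0$, and so satisfies its constraints:

$$E_{p_{\hat\lambda}}f=E_{p_0}f \tag{3}$$

Since $\log(p_{\hat\lambda}/p_\lambda)$ is an affine function of $f$, it then has the same mean under $p_0$ and $p_{\hat\lambda}$. This gives the Pythagorean identity [19]:

$$D(p_{\hat\lambda}\|p_\lambda)=D(p_0\|p_\lambda)-D(p_0\|p_{\hat\lambda}) \tag{4}$$

We use Equation (3) for nothing else.

On the sample, the linear combinations of the features form the set:

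$$T=\{u_\lambda:\lambda\in\Omega\}\subset\mathbb R^M,\qquad u_\lambda=\frac1{\sqrt M}\big(\langle\lambda,f(x_j)\rangle\big)_{j=1}^M \tag{5}$$

An *$\epsilon$-cover* of $T$ is a finite set $S\subset\mathbb R^M$ such that every point of $T$ is at Euclidean distance at most $\epsilon$ from a point of $S$. Its least possible size, $\mathcal N(T,\epsilon)$, is the random covering number written $\mathcal N(\mathcal F(x),\epsilon,d_x)$ in [3]. Requiring $S\subset T$ can only increase this number, so our bounds also hold under that convention.

#### 2.1.1. Maximum Entropy Estimate

The following is Theorem 1 of [3], with explicit constants. The proofs are collected in the Appendix.

**Theorem 1.** *Let $A,B>0$ satisfy $\|\lambda\|_1\le A$ on $\Omega$ and $\|f(x)\|_\infty\le B$ on $\mathcal X$. Set $C_1=4$, $C_2=2AB$ and $\alpha=AB$. There is a $\zeta\in(0,\alpha)$ such that, for every $M\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

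$$D(p_0\|p_{\lambda^*})-D(p_0\|p_{\hat\lambda})\le\frac{4C_1}{\sqrt M}E_{\tilde{\mathcal X}}\left[\int_\zeta^\alpha\sqrt{\log\mathcal N(\mathcal F(x),\epsilon,d_x)}\,d\epsilon\right]+C_2\sqrt{\frac{2\log(1/\eta)}M} \tag{6}$$

*Under Equation (3), the left side equals $D(p_{\hat\lambda}\|p_{\lambda^*})$.*

The proof in [3] has the same $C_2$ and takes $C_1$ from Dudley's bound. Since our $C_1$ is absolute, it conceals no dependence on $N$, $\Omega$ or $p_0$.

We use Hoeffding's lemma [16]: if $W$ takes its values in an interval of length $2c$, then:

$$\log Ee^{tW}\le tEW+\tfrac12t^2c^2\qquad(t\in\mathbb R) \tag{7}$$

Indeed, the two sides agree to first order at $t=0$. The second derivative of the left side is the variance of $W$ under a tilted law, and so is at most $c^2$.

Let $\omega=(\omega_1,\dots,\omega_M)$ be independent uniform signs, independent of all other variables. The first lemma gives concentration and symmetrization together.

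**Lemma 1.** *Let $Y_1,\dots,Y_M$ be independent random vectors in $\mathbb R^N$ with $\|Y_j\|_\infty\le B$. Let $h:\mathbb R^N\to\mathbb R$ be convex and $L$-Lipschitz for $\|\cdot\|_\infty$. Then, for $t>0$,*

$$\log E\exp\Big(t\,h\Big(\sum_{j=1}^M(Y_j-EY_j)\Big)\Big)\le t\,Eh\Big(2\sum_{j=1}^M\omega_jY_j\Big)+\tfrac12Mt^2L^2B^2 \tag{8}$$

The second lemma bounds the Rademacher average $w(T)=E_\omega\sup_{u\in T}\langle\omega,u\rangle$.

**Lemma 2.** *Let $T$ be a nonempty subset of a subspace $V\subset\mathbb R^M$ with $\dim V\le N$, and suppose $\|u\|_2\le\alpha$ on $T$. Then, for $0<\zeta<\alpha$,*

$$w(T)\le2\zeta\sqrt N+7\int_\zeta^\alpha\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon \tag{9}$$

The number $\zeta$ in Theorem 1 depends on $p_0$, and this cannot be avoided. To see why, take $\mathcal X=\Omega=[-1,1]$ with Lebesgue measure, $f(x)=x$ and $M=1$. Given $\zeta>0$, put $s=\min(\zeta,1/4)$ and let $p_0$ be uniform on $\{s/2\le|x|\le s\}$. The integral in Equation (6) is zero, so the right side tends to zero as $\eta\to1$, whatever the constants. However, $\hat\lambda=0$ and $p_{\lambda^*}$ has mean $x_1$. Hence $|\lambda^*|$ is bounded away from zero, and so is the left side, $\log(\sinh(\lambda^*)/\lambda^*)$.

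At the usual confidence levels, a slightly larger $C_2$ removes this dependence.

**Corollary 1.** *Under the assumptions of Theorem 1, for $\eta\le1/2$, Equation (6) holds with probability at least $1-\eta$ with $C_1=4$, $C_2=3AB$, $\alpha=AB$ and $\zeta=AB/(4\sqrt N)$.*

#### 2.1.2. Regularized Maximum Entropy Estimate

Let $\lambda^\Delta$ minimize $\tilde{\mathcal L}+U^*$ over $\Omega$, where $U^*$ is any real-valued penalty. The same proof gives Theorem 5 of [3].

**Corollary 2.** *Theorem 1 holds with $\lambda^\Delta$ in place of $\lambda^*$ when $U^*(\hat\lambda)-U^*(\lambda^\Delta)$ is added to the right side of Equation (6).*

## 3. Conclusions

We have proved the covering number bound of Wang, Greiner and Wang without a martingale, a second sample or a chain of approximations, and without quoting any theorem of empirical process theory. Convexity lets one induction handle both concentration and symmetrization. Minimizing over covers reduces the entropy bound to an inequality for one monotone function. The finite number of features then justifies a lower limit of integration that is fixed as the sample grows. This last step uses linearity in $\lambda$, and we have not treated the latent variable bounds of [3], where that linearity is lost.

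## Appendix

We first derive Theorem 1 from the two lemmas, and then prove the lemmas and corollaries. All the integrals are well defined. The least radius at which $n$ balls cover $T$ is attained and is continuous in $(f(x_j))_{j\le M}$, so $\mathcal N(T,\epsilon)$ is jointly measurable in the sample and $\epsilon$.

**Proof of Theorem 1.**

*Proof.* Put:

$$Z=\sum_{j=1}^M\big(f(x_j)-E_{p_0}f\big),\qquad h(v)=\sup_{\lambda\in\Omega}\langle\lambda-\hat\lambda,v\rangle,\qquad J=E_{\tilde{\mathcal X}}\int_\zeta^\alpha\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon$$

By Equation (2), $\mathcal L_0(\lambda)-\tilde{\mathcal L}(\lambda)=\langle\lambda,Z\rangle/M$. Hence, for all $\lambda\in\Omega$,

$$\mathcal L_0(\lambda)-\mathcal L_0(\hat\lambda)\le\tilde{\mathcal L}(\lambda)-\tilde{\mathcal L}(\hat\lambda)+\frac{h(Z)}M \tag{10}$$

Since $\tilde{\mathcal L}(\lambda^*)\le\tilde{\mathcal L}(\hat\lambda)$, it suffices to bound $h(Z)/M$ by the right side of Equation (6).

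The function $h$ is convex and $2A$-Lipschitz. Moreover, $Eh(2\sum_j\omega_jf(x_j))=2\sqrt M\,Ew(T)$, because the term involving $\hat\lambda$ has mean zero. Lemma 1 and Markov's inequality, with $t=r/(MC_2^2)$, give:

$$P\big(h(Z)>2\sqrt M\,Ew(T)+r\big)\le e^{-r^2/(2MC_2^2)}\qquad(r>0)$$

Lemma 2 applies to $T$, since $u_\lambda$ is linear in $\lambda\in\mathbb R^N$ and $\|u_\lambda\|_2\le AB=\alpha$ on $\Omega$. Thus, for any $\zeta\in(0,\alpha)$, with probability at least $1-\eta$,

$$\frac{h(Z)}M\le\frac{14J+4\zeta\sqrt N}{\sqrt M}+2AB\sqrt{\frac{2\log(1/\eta)}M} \tag{11}$$

It remains to choose $\zeta$. Suppose that $\delta=E_{p_0}|\langle\lambda-\hat\lambda,f\rangle|$ is positive for some $\lambda\in\Omega$. Fix that $\lambda$ and set $\zeta=\delta/(8\sqrt N)$. This does not depend on $M$ or $\eta$, and $\zeta<\alpha$ because $\delta\le2\alpha$.

The distance $\rho=\|u_\lambda-u_{\hat\lambda}\|_2$ is at most $2\alpha$. It satisfies $E\rho\ge\delta$, since a quadratic mean dominates the mean of the absolute values. For $\epsilon<\rho/2$, every $\epsilon$-cover has at least two points. Therefore:

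$$J\ge\sqrt{\log2}\,\Big(\frac\delta2-\zeta\Big)\ge\frac{3\sqrt{\log 2}}8\,\delta\ge\frac\delta4=2\zeta\sqrt N$$

The numerator $14J+4\zeta\sqrt N$ in Equation (11) is then at most $16J=4C_1J$, as required.

If there is no such $\lambda$, each vector $\lambda-\hat\lambda$ is almost surely orthogonal to $Z$. Finitely many of these vectors span the rest, so $h(Z)=0$ almost surely, and any $\zeta\in(0,\alpha)$ works.

The last assertion of the theorem is Equation (4). □

**Proof of Lemma 1.**

*Proof.* We use induction on $M$, for all $h$ at once. The case $M=0$ is an equality. For $M\ge1$, write $Y=Y_M$ and $g(s)=Eh(s+2\omega_MY)$. The function $g$ is again convex and $L$-Lipschitz.

Fix $s\in\mathbb R^N$. The point $s+Y-EY$ is the midpoint of $s+2Y$ and $s-2EY$, so convexity and Jensen's inequality give:

$$Eh(s+Y-EY)\le\tfrac12Eh(s+2Y)+\tfrac12h(s-2EY)\le g(s)$$

The variable $h(s+Y-EY)$ stays within $LB$ of the constant $h(s-EY)$. By Equation (7),

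$$Ee^{t\,h(s+Y-EY)}\le e^{t\,g(s)+t^2L^2B^2/2}$$

Substitute $s=\sum_{j<M}(Y_j-EY_j)$, which is independent of $Y$, take expectations, and apply the induction hypothesis to $g$. Since $Eg(2\sum_{j<M}\omega_jY_j)=Eh(2\sum_{j\le M}\omega_jY_j)$, this gives Equation (8). □

**Proof of Lemma 2.**

*Proof.* The orthogonal projection $\Pi$ onto $V$ maps $\epsilon$-covers of $T$ to $\epsilon$-covers, so we consider only covers contained in $V$. Define:

$$\phi(\epsilon)=\inf\{w(S):S\subset V\text{ is an }\epsilon\text{-cover of }T\}$$

This function is finite, nonnegative and nonincreasing. It vanishes for $\epsilon\ge\alpha$, where $\{0\}$ is a cover.

Let $S$ be an $\epsilon$-cover of least size, and let $S'$ be any $2\epsilon$-cover. By minimality, each $s\in S$ is within $\epsilon$ of a point of $T$, and hence within $3\epsilon$ of some point $s'\in S'$. We apply the usual exponential bound for a finite maximum [20]. For $t>0$, Jensen's inequality and Equation (7), used for each sign, give:

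$$w(S)-w(S')\le E\max_{s\in S}\langle\omega,s-s'\rangle\le\frac1t\log\sum_{s\in S}Ee^{t\langle\omega,s-s'\rangle}\le\frac{\log\mathcal N(T,\epsilon)}t+\frac{9t\epsilon^2}2$$

Using $\phi(\epsilon)\le w(S)$ and optimizing over $t$ and $S'$, we obtain:

$$\frac{\phi(\epsilon)-\phi(2\epsilon)}\epsilon\le3\sqrt{2\log\mathcal N(T,\epsilon)} \tag{12}$$

Now integrate. Since $\phi$ is nonincreasing and vanishes beyond $\alpha$,

$$\phi(2\zeta)\log2\le\int_\zeta^{2\zeta}\frac{\phi(\epsilon)}\epsilon\,d\epsilon=\int_\zeta^\alpha\frac{\phi(\epsilon)-\phi(2\epsilon)}\epsilon\,d\epsilon\le3\sqrt2\int_\zeta^\alpha\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon$$

Finally, for any $2\zeta$-cover $S\subset V$, the Cauchy–Schwarz inequality gives $w(T)\le w(S)+2\zeta E\|\Pi\omega\|_2$. Since $E\|\Pi\omega\|_2^2=\operatorname{tr}\Pi\le N$, we have $w(T)\le\phi(2\zeta)+2\zeta\sqrt N$. Equation (9) follows because $3\sqrt2/\log2<7$. □

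**Proof of Corollary 1.**

*Proof.* Use Equation (11), and note that $4\zeta\sqrt N=AB\le AB\sqrt{2\log(1/\eta)}$ when $\eta\le1/2$. □

**Proof of Corollary 2.**

*Proof.* By the definition of $\lambda^\Delta$, we have $\tilde{\mathcal L}(\lambda^\Delta)-\tilde{\mathcal L}(\hat\lambda)\le U^*(\hat\lambda)-U^*(\lambda^\Delta)$. Insert this into Equation (10), and use the bound on $h(Z)/M$ from the proof of Theorem 1. □
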